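# When Is the VCG Mechanism Pareto Robustly Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller auctions $J$ items to $I\ge2$ bidders and trusts no prior on their valuations. She has reason to discard the Vickrey–Clarke–Groves (VCG) mechanism if another truthful mechanism never earns less and sometimes earns more. We show that such a mechanism exists if and only if $I\le J$. This holds for every class of strictly increasing valuations that contains the positive additive ones and is closed under scaling and under adding non-negative additive valuations. It also holds for unit-demand bidders with positive values. If $I>J$, every truthful mechanism on these classes that never earns less than VCG, randomized or not, is efficient and gives the bidders their VCG utilities. If $I\le J$, an auction that always leaves one bidder empty-handed dominates VCG. For additive bidders with unbounded positive values, that auction can itself be improved only on a null set. For additive bidders with independent, symmetric and regular values in $[0,1]$, the threshold persists when only expected revenues are compared and the incentive constraints are merely Knightian.

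*Key words:* combinatorial auction, VCG mechanism, Pareto robust optimality, ambiguity, Knightian preferences

## 1. Introduction

When New Zealand sold spectrum licenses through simultaneous second price auctions in 1990, one firm bid NZ\$100,000 and paid NZ\$6 (McMillan 1994). Low revenue has since become a standard objection to the VCG mechanism (Vickrey 1961, Clarke 1971, Groves 1973), especially when items are complements (Ausubel and Milgrom 2006). Reserve prices and bundling can help a seller who knows the value distribution, but they can backfire if her beliefs are wrong. A seller who faces ambiguity will therefore ask whether some remedy carries no risk at all.

Koçyiğit et al. (2020) address this question for one item. They show that the Vickrey auction is *Pareto robustly optimal* in the sense of Iancu and Trichakis (2014): no truthful mechanism earns as much in every scenario and more in some. They also study ambiguity sets based on independence and on moments, with bidders who have Knightian preferences. Börgers et al. (2024) develop undominatedness as a general design criterion.

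For several items, the results we know of restrict the competing mechanisms. VCG maximizes revenue among *efficient* mechanisms (Holmström 1979, Krishna and Perry 1998). For unit-demand bidders, it maximizes ex-post revenue among truthful mechanisms that sell every item, treat equals equally and pay no subsidies (Kazumura et al. 2020). These restrictions exclude the usual ways of raising revenue, and they matter. Palfrey (1983) observes that bundling beats separate second price auctions when there are two additive bidders. Jehiel et al. (2007) show that a seller with a symmetric prior can gain by tilting the allocation towards bundles. Removing the restrictions is difficult because the truthful randomized combinatorial auctions have no known explicit description.

In this paper we compare VCG with all truthful mechanisms. Our contributions are as follows.

1. For support-only ambiguity, VCG is Pareto robustly optimal if and only if there are more bidders than items. This holds for the strictly increasing additive, gross substitutes, submodular, subadditive and unrestricted valuations, and for positive unit-demand valuations. If $I>J$, matching the VCG revenue *implies* efficiency.
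2. For additive and unit-demand bidders with positive values, we identify the scenarios in which a risk-free gain is possible, for any $I$ and $J$. They are the scenarios in which every bidder has positive VCG utility. A single deterministic auction gains in all of them. For additive bidders with unbounded values, it cannot be improved on a set of positive measure.
3. For additive bidders, the same threshold governs two distributional models. Under independent, symmetric and regular values, it holds among all bounded mechanisms that satisfy Knightian incentive and participation constraints. Under mean constraints, it holds among all truthful mechanisms.

Our criterion differs from the worst-case ratios of prior-independent design, surveyed by Hartline (2026), which allow losses under some distributions in exchange for gains under others. It also differs from that of Guo et al. (2013), who rank Groves mechanisms by the bidders' utilities. Several of our proofs follow the statistical practice of certifying admissibility through priors (Blyth 1951), and they use the integration by parts of Myerson (1981).

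Section 2 sets up the problem. Sections 3, 4 and 5 treat support-only, independence and moment ambiguity, and Section 6 concludes. The longer proofs are in the appendix.

**Notation.** Random variables carry tildes, and $t^+=\max\{t,0\}$. The subscript $-i$ removes bidder $i$. The abbreviation a.e. refers to Lebesgue measure.

## 2. Problem Formulation and Preliminaries

Let $\mathcal I=\{1,\dots,I\}$, $I\ge2$, be the bidders and $\mathcal J=\{1,\dots,J\}$ the items. Bidder $i$ has a valuation $v_i:2^{\mathcal J}\to\mathbb R_+$ with $v_i(\emptyset)=0$, which belongs to a *domain* $\mathcal V$. It is *additive* if $v_i(S)=\sum_{j\in S}v_{ij}$ and *unit-demand* if $v_i(S)=\max_{j\in S}v_{ij}$. A *scenario* is a profile $v\in\mathcal V^I$, and an *allocation* is a tuple $X=(X_1,\dots,X_I)$ of disjoint bundles.

A mechanism is a Borel map that assigns to each scenario a lottery $\tilde X$ over allocations and payments $m_i(v)$. We write
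$$q_{ij}(v)=\mathbb P(j\in\tilde X_i),\quad y_i(v)=\mathbb E[v_i(\tilde X_i)],\quad u_i=y_i-m_i,\quad R=\textstyle\sum_i m_i .$$

**Definition 1 (Truthfulness).** A mechanism is *truthful* if it is ex-post individually rational and incentive compatible. That is, for all $i$, $v$ and $v_i'\in\mathcal V$ we have $u_i(v)\ge0$ and
$$u_i(v_i',v_{-i})\ \ge\ u_i(v)+\mathbb E\big[v_i'(\tilde X_i)-v_i(\tilde X_i)\big],\tag{1}$$
where $\tilde X$ is the lottery chosen at $v$.

By (1), $u_i$ is Lipschitz continuous in $v_i$ and convex along segments in $\mathcal V$. Where its derivative along a segment exists, it is given by the last term of (1). We call this the *envelope formula*.

Let $W(v)$ be the maximal welfare, and call an allocation *efficient* if it attains $W(v)$. Let $W_{-i}(S)$ be the maximal welfare that the bidders other than $i$ can obtain from the items in $S$, and set $W_{-i}=W_{-i}(\mathcal J)$.

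**Definition 2 (VCG Mechanism).** The *VCG mechanism* selects an efficient allocation by a fixed tie-breaking order. It charges bidder $i$ the price $p_i(S)=W_{-i}-W_{-i}(\mathcal J\setminus S)$ for his bundle $S$.

We mark VCG quantities with the superscript $\mathrm v$. Then
$$u_i^{\mathrm v}=W-W_{-i}=\max_S\,\{v_i(S)-p_i(S)\},$$
and the maximizers are the bundles that $i$ receives in efficient allocations. Bidder $i$ is *essential* if $u_i^{\mathrm v}>0$. Thus he is inessential exactly when some efficient allocation gives him nothing.

**Definition 3 (Pareto Robust Optimality).** A truthful mechanism is *safe* if $R(v)\ge R^{\mathrm v}(v)$ for all $v\in\mathcal V^I$. The VCG mechanism is *Pareto robustly optimal* if every safe mechanism satisfies $R=R^{\mathrm v}$.

### 2.1. Revenue Accounting

For a truthful mechanism, let $h_i=u_i^{\mathrm v}-u_i$ be the utility taken from bidder $i$, and let $\ell=W-\sum_iy_i$ be the welfare loss. Then $R-R^{\mathrm v}=\sum_ih_i-\ell$, so every safe mechanism satisfies
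$$h_i\le u_i^{\mathrm v}\quad\forall i\in\mathcal I,\qquad\qquad \sum_ih_i\ \ge\ \ell\ \ge\ 0.\tag{2}$$
In particular, $|h_i|\le IW$, and $h_i\le0$ whenever $i$ is inessential. If $h_i(v)\le0$ for all $i$, then (2) forces $h(v)=0$ and $\ell(v)=0$. In that case we say that the mechanism *agrees with VCG at $v$*: it uses only efficient allocations, and it yields the VCG utilities and revenue.

### 2.2. The Leave-One-Out Auction

**Definition 4 (Leave-One-Out Auction).** The *leave-one-out auction* selects an allocation $X$ of maximal welfare among those that give some bidder nothing. It charges bidder $i$ the amount $W_{-i}-\sum_{k\ne i}v_k(X_k)$.

This is VCG on a restricted range (Nisan and Ronen 2007). For two bidders it is the bundled auction of Palfrey (1983), and it resembles the trade reduction of McAfee (1992). The next observation is elementary. Our main results are its converses.

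**Proposition 1.** *The leave-one-out auction is safe. Its revenue is*
$$R^\circ=R^{\mathrm v}+(I-1)\Delta,\qquad\text{where }\Delta=\min_i u_i^{\mathrm v}.$$

*Proof.* The utility of bidder $i$ is the welfare of the selected allocation minus $W_{-i}$. Reporting truthfully maximizes this quantity over the fixed range. The maximal welfare in the range is $\max_kW_{-k}=W-\Delta$, so bidder $i$ obtains $u_i^{\mathrm v}-\Delta\ge0$. The revenue is $W-\Delta-\sum_i(u_i^{\mathrm v}-\Delta)$. $\square$

**Example 1.** Take three additive bidders and three items, with $v_{11}=5$, $v_{22}=6$, $v_{33}=7$ and all other values equal to 1. VCG earns 3 and leaves the utilities 4, 5 and 6. The leave-one-out auction excludes bidder 1 and earns 11.

## 3. Robust Mechanism Design with Several Items

In this section the seller knows only the domain $\mathcal V$.

### 3.1. Rich Domains

**Definition 5 (Rich Domain).** A domain $\mathcal V$ is *rich* if

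(i) every valuation in $\mathcal V$ is strictly increasing with respect to inclusion;

(ii) $\mathcal V$ contains all additive valuations with positive item values;

(iii) $\mathcal V$ is closed under multiplication by positive scalars and under addition of additive valuations with non-negative item values.

The strictly increasing members of each of the following classes form a rich domain: additive, gross substitutes, submodular, fractionally subadditive, subadditive, supermodular and unrestricted valuations.

**Theorem 1.** *On a rich domain, the VCG mechanism is Pareto robustly optimal if and only if $I>J$. If $I>J$, then every safe mechanism agrees with VCG in every scenario.*

The proof has three stages. First, if $I>J$, additive valuations can be rescaled so that nobody is essential. Multiplying them by independent Pareto variables then gives a prior under which VCG is optimal, and this pins down a safe mechanism at almost all scalings. Second, we replace the additive valuations by arbitrary ones, one bidder at a time. Additive reports let that bidder buy any bundle at its VCG price, which supplies the boundary condition needed to repeat the first argument. Third, we remove the exceptional null sets.

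For example, take three bidders, two items and all strictly increasing valuations. Complementarities can make the VCG revenue arbitrarily small relative to the bids. By Theorem 1, every truthful remedy loses revenue in some other scenario.

Some positivity condition is needed even for one item. If values can be zero, a reserve price that applies only when all rivals bid zero is a safe strict improvement. Proposition 4 of Koçyiğit et al. (2020) should therefore be read with a positive lower bound on the values.

The first stage of the proof also covers Vickrey's auction for identical units.

**Proposition 2.** *Let $I>J$, and let $\mathcal V$ consist of the valuations $v_i(S)=d_{i1}+\dots+d_{i|S|}$ with $d_{i1}\ge\dots\ge d_{iJ}>0$. Then every safe mechanism agrees with VCG for a.e. matrix $(d_{ij})$.*

### 3.2. Additive and Unit-Demand Bidders

On two basic domains we can locate the possible gains for all $I$ and $J$.

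**Theorem 2.** *Let $\mathcal V$ consist either of the additive valuations with item values in $(0,\bar v)$, where $0<\bar v\le\infty$, or of the unit-demand valuations with item values in $(0,\infty)$. Then every safe mechanism agrees with VCG in every scenario that has an inessential bidder.*

**Corollary 1.** *On these domains, some safe mechanism earns strictly more than VCG at $v$ if and only if all bidders are essential at $v$. In particular, VCG is Pareto robustly optimal if and only if $I>J$.*

*Proof.* The first claim combines Theorem 2 and Proposition 1. If $I>J$, some bidder is always inessential. If $I\le J$, all bidders are essential when $v_{ii}=2c$ for all $i$ and all other values equal a small $c>0$. $\square$

For additive bidders with unbounded values, leaving one bidder out exhausts the risk-free gains.

**Theorem 3.** *Let $\mathcal V$ consist of the additive valuations with item values in $(0,\infty)$. If a truthful mechanism satisfies $R\ge R^\circ$ everywhere, then $R=R^\circ$ almost everywhere.*

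## 4. Mechanism Design under Independent Values

A seller who knows that the values are independent may accept losses in some scenarios, provided that they average out under every distribution she considers possible. She may also use weaker incentive constraints. We show that these two relaxations together do not move the threshold.

The bidders are now additive with $v_i\in[0,1]^J$, so VCG runs one second price auction per item. A distribution $F$ on $[0,1]$ is *regular* if it has a strictly positive density $f$ and $t-(1-F(t))/f(t)$ is non-decreasing. Let $\mathcal P$ contain all distributions under which the $IJ$ values are independent and, for each item $j$, the values $\tilde v_{1j},\dots,\tilde v_{Ij}$ share a regular marginal. The following notion is the multi-item version of the constraints in Koçyiğit et al. (2020).

**Definition 6 (Knightian Feasibility).** A mechanism with bounded payments is *Knightian feasible* if, for all $\mathbb P\in\mathcal P$, $i\in\mathcal I$ and $x,x'\in[0,1]^J$,
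$$\mathbb E_{\mathbb P}[u_i(x,\tilde v_{-i})]\ \ge\ \max\big\{0,\ \mathbb E_{\mathbb P}[x\cdot q_i(x',\tilde v_{-i})-m_i(x',\tilde v_{-i})]\big\}.$$

**Theorem 4.** *(i) Let $I>J$. If a Knightian feasible mechanism satisfies $\mathbb E_{\mathbb P}[R]\ge\mathbb E_{\mathbb P}[R^{\mathrm v}]$ for all $\mathbb P\in\mathcal P$, then equality holds for all $\mathbb P\in\mathcal P$, and the mechanism is efficient almost everywhere.*

*(ii) If $I\le J$, then $\mathbb E_{\mathbb P}[R^\circ]>\mathbb E_{\mathbb P}[R^{\mathrm v}]$ for every $\mathbb P\in\mathcal P$.*

Thus an auction that is undominated for each item becomes strictly dominated once it is used for $I$ or more unrelated items. The proof of (i) tests the mechanism on distributions under which most values nearly tie. It then inducts on the number of values that fall below the tie.

The gain in (ii) can be substantial.

**Proposition 3.** *Fix $I$, and let all values be independent with a common distribution $F$ on $[0,1]$. As $J\to\infty$, $\mathbb E[R^\circ]/J$ converges to the expected maximum of $I-1$ independent draws from $F$.*

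*Proof.* Let $z_1$ and $z_2$ be the expected highest and second highest of $I$ draws. By the law of large numbers, each $u_i^{\mathrm v}/J$, and hence $\Delta/J$, tends to $(z_1-z_2)/I$. By Proposition 1 and bounded convergence, the limit is $(1-1/I)z_1+z_2/I$. This is the expected maximum after a uniformly chosen draw is deleted. $\square$

With three bidders and uniform values, the limiting revenue per item rises from $1/2$ to $2/3$, without a loss in any scenario.

## 5. Mechanism Design under Moment Information

Finally, let the bidders be additive with item values in $(0,1)$. The *Markov ambiguity set* contains all distributions on $(0,1)^{I\times J}$ with $\mathbb E[\tilde v_{ij}]\ge\mu_j$ for all $i$ and $j$, where $\mu_j\in(0,1)$.

**Corollary 2.** *There is a truthful mechanism whose expected revenue is at least that of VCG throughout the Markov ambiguity set, and strictly higher for some distribution in it, if and only if $I\le J$.*

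*Proof.* Let $v^0$ be a scenario in which all values equal one number in $(\max_j\mu_j,1)$. Every truthful mechanism has $R(v^0)\le W(v^0)=R^{\mathrm v}(v^0)$. For any scenario $v$, the ambiguity set contains a distribution with small positive mass on $v$ and all other mass on $v^0$. Hence weak dominance in expectation implies safety. Conversely, a safe mechanism that gains at $v$ gains under this distribution. Corollary 1 completes the proof. $\square$

## 6. Conclusion

On rich domains and for positive unit-demand valuations, a count of bidders and items decides whether the VCG revenue can be improved without risk. If bidders outnumber items, every truthful mechanism that earns more somewhere earns less elsewhere. Otherwise, leaving one bidder out is a risk-free improvement. For additive bidders, knowing independence or mean bounds does not change this threshold. We have not determined whether the leave-one-out auction is undominated on non-additive domains with $I\le J$, nor whether Theorem 4 extends beyond additive bidders.

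## Appendix. Proofs

For $N\subseteq\mathcal I$ and $\alpha\in(0,\infty)^N$, let $v^\alpha$ be the scenario obtained from $v$ by multiplying $v_i$ by $\alpha_i$ for each $i\in N$. The proof of Theorem 1 uses three lemmas.

**Lemma 1.** *Consider a safe mechanism on a domain closed under positive scaling. Fix a scenario $v$, a nonempty $N\subseteq\mathcal I$ and $a\in(0,\infty)^N$. Assume that*

*(a) for each $i\in N$, $h_i(v^\alpha)\le0$ at a.e. point of the face $\{\alpha\ge a:\alpha_i=a_i\}$;*

*(b) for a.e. $\alpha\ge a$, the scenario $v^\alpha$ satisfies $h_k=0$ for all $k\notin N$ and $\sum_{k\notin N}y_k\le\sum_{k\notin N}y_k^{\mathrm v}$.*

*Then $h(v^\alpha)=0$ for a.e. $\alpha\ge a$.*

Condition (b) is void if $N=\mathcal I$. If $|N|=1$, the face in (a) is a single point, and the inequality is required there.

*Proof.* View all quantities as functions of $\alpha$. The envelope formula gives $\alpha_i\partial_ih_i=y_i^{\mathrm v}-y_i$ a.e. for $i\in N$. By (b) and (2),
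$$\sum_{i\in N}\alpha_i\partial_ih_i\ \le\ \ell\ \le\ \sum_{i\in N}h_i\qquad\text{a.e.}\tag{3}$$
Let the $\tilde\alpha_i$ be independent with densities $2a_i^2/\alpha_i^3$ on $[a_i,\infty)$. All terms in (3) grow at most linearly in $\alpha$, so they are integrable. Integration by parts and (a) give
$$\mathbb E[\tilde\alpha_i\partial_ih_i]=2\,\mathbb E[h_i]-2\,\mathbb E[h_i(a_i,\tilde\alpha_{-i})]\ \ge\ 2\,\mathbb E[h_i].$$
With (3), this yields $\mathbb E[\ell]\ge2\,\mathbb E[\sum_{i\in N}h_i]\ge2\,\mathbb E[\ell]$. Hence $\ell=0$ a.e.

The convex function $\alpha\mapsto W(v^\alpha)$ is differentiable a.e. At such points, every efficient allocation gives $i\in N$ the same value $\alpha_i\partial_iW$. Therefore $y_i=y_i^{\mathrm v}$ and $\partial_ih_i=0$ a.e. Since $h_i$ is Lipschitz in $\alpha_i$, condition (a) implies $h_i\le0$ a.e. for $i\in N$. The claim now follows from (b) and (2). $\square$

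**Lemma 2.** *If $I>J$ and $v$ is additive with positive values, then there is $a\in(0,\infty)^I$ such that no bidder is essential at $v^a$.*

*Proof.* For $\beta\in\mathbb R^I$, set
$$f(\beta)=I\sum_j\max_i\,(\beta_i+\log v_{ij})-J\sum_i\beta_i.$$
This continuous function is invariant under a common shift of all coordinates. It is also at least $J\sum_i(\max_k\beta_k-\beta_i)$ minus a constant. Hence it has a minimizer $\beta$. Put $a_i=e^{\beta_i}$.

If $i$ were essential at $v^a$, he would be the unique highest bidder for some item. Lowering $\beta_i$ by a small $t>0$ would then lower $f$ by at least $(I-J)t>0$, a contradiction. $\square$

**Lemma 3.** *Consider a safe mechanism on a rich domain with $I>J$. For every scenario $v$, we have $h(v^\alpha)=0$ for a.e. $\alpha\in(0,\infty)^I$.*

*Proof.* We induct on the number of non-additive valuations in $v$. If there are none, take $a$ from Lemma 2 and any $t>0$. Nobody is essential at $v^{ta}$, and an inessential additive bidder stays inessential when his additive rivals scale up. So Lemma 1 applies with $N=\mathcal I$ and corner $ta$. Let $t\downarrow0$.

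Now suppose that $v_k$ is not additive. For a nonempty $S\subseteq\mathcal J$ and $L\in\mathbb N$, let $e_{S,L}$ be the additive valuation with item values $L$ on $S$ and $1/L$ elsewhere. Apply the induction hypothesis to the countably many scenarios $(e_{S,L},v_{-k})$. By Fubini's theorem and continuity in bidder $k$'s valuation, a.e. $\alpha_{-k}$ satisfies
$$h_k(\tau e_{S,L},v^\alpha_{-k})=0\qquad\text{for all }S,\ L\text{ and }\tau>0.$$

Fix such an $\alpha_{-k}$ and a nonempty $S$. The rivals' valuations are strictly increasing, and hence so are the prices $p_k$. For large $L$ and $\tau$ near 1, the bundle $S$ is therefore the unique maximizer of $\tau e_{S,L}-p_k$, and $u_k=\tau L|S|-p_k(S)$. By the envelope formula, the report $e_{S,L}$ yields $y_k=L|S|$ and the payment $p_k(S)$.

If this report fails to obtain all of $S$ with probability $\pi$, then $y_k\le L|S|-L\pi+J/L$. Thus $\pi\le J/L^2$. Any valuation $v_k'\in\mathcal V$ can make this report, so
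$$u_k(v_k',v_{-k}^\alpha)\ \ge\ (1-J/L^2)\,v_k'(S)-p_k(S).$$
Let $L\to\infty$, maximize over $S$, and use $u_k\ge0$ for the empty bundle. We obtain $h_k(v_k',v^\alpha_{-k})\le0$ for all $v_k'\in\mathcal V$.

Set $a_k=t$ and $a_i=t^2$ for $i\ne k$. We have just verified condition (a) of Lemma 1 for $k$. For small $t$, the number $t^2v_i(\mathcal J)$ is below every marginal value of $tv_k$. Each $i\ne k$ is then inessential on his face, so (a) holds for him too. Apply Lemma 1 with $N=\mathcal I$ and let $t\downarrow0$. $\square$

**Proof of Theorem 1.** If $I\le J$, take the additive scenario with $v_{ii}=2$ for all $i$ and all other values equal to 1. It has $\Delta>0$, so VCG is dominated by Proposition 1.

Let $I>J$, and fix a safe mechanism. Call a valuation *injective* if it assigns distinct values to distinct bundles. By Definition 5(iii), the injective valuations are dense in $\mathcal V$. Choose a countable dense set $\mathcal V_0$ of them. We prove the following claim by downward induction on $|N|$.

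> For every scenario $v$ in which $v_i$ is injective for all $i\in N$, we have $h(v^\alpha)=0$ for a.e. $\alpha\in(0,\infty)^N$.

For $N=\mathcal I$ this follows from Lemma 3. For $N=\emptyset$ it says that $h(v)=0$ in every scenario, which is the theorem.

Let $N\ne\mathcal I$. For $k\notin N$ and $v_k'\in\mathcal V_0$, apply the claim for $N\cup\{k\}$ to $(v_k',v_{-k})$. By Fubini's theorem and continuity in bidder $k$'s valuation, a.e. $\alpha\in(0,\infty)^N$ satisfies
$$h_k(v_k',v_{-k}^\alpha)=0\qquad\forall k\notin N,\ \forall v_k'\in\mathcal V.\tag{4}$$
If $N=\emptyset$, we are done.

Otherwise, take $\alpha$ that satisfies (4) and at which $W(v^\alpha)$ is differentiable. Each $i\in N$ obtains the same value in all efficient allocations, and by injectivity the same bundle. Let $T$ be the union of these bundles.

Fix $k\notin N$ and $j\in T$. No efficient allocation gives $j$ to $k$. Hence adding a small $z>0$ to bidder $k$'s value of every bundle containing $j$ leaves $u_k^{\mathrm v}$ unchanged. By (4), it also leaves $u_k$ unchanged, and (1) gives $q_{kj}=0$. The bidders outside $N$ therefore share only the items in $\mathcal J\setminus T$. VCG divides these items optimally among them, so condition (b) of Lemma 1 holds.

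Condition (a) holds for $a=(t,\dots,t)$ and all small $t$, because $tv_i(\mathcal J)$ is then below every marginal value of a fixed bidder outside $N$. Apply Lemma 1 and let $t\downarrow0$. $\square$

**Proof of Proposition 2.** Bidder $i$ is essential exactly when $d_{i1}$ exceeds the $J$th largest marginal value of his rivals. Thus an inessential bidder stays inessential when his rivals scale up.

In the proof of Lemma 2, replace $\sum_j\max_i(\beta_i+\log v_{ij})$ by the sum of the $J$ largest of the $IJ$ numbers $\beta_i+\log d_{ij}$. The shift invariance and the lower bound on $f$ are unchanged. If $i$ is essential, lowering $\beta_i$ by a small $t$ again lowers $f$ by at least $(I-J)t$. So Lemma 2 and the first paragraph of the proof of Lemma 3 carry over. For every $v$ we get $h(v^\alpha)=0$ for a.e. $\alpha$. Scalings preserve null sets, so Fubini's theorem gives the claim. $\square$

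**Proof of Theorem 2.** In the unit-demand case, replace each allocated nonempty bundle by an item in it with the highest reported value. This preserves payments and truthful utilities, and it makes no misreport more attractive. We may thus assume that the mechanism uses only matchings. In that case, "allocation" means matching throughout this proof.

Fix a scenario with an efficient allocation $X$ and a bidder $k$ with $X_k=\emptyset$. Let $3\eta>0$ be bidder $k$'s smallest item value in this scenario. For a set $A$ of bidders with $X_i\ne\emptyset$, let $\mathcal C_A$ be the set of scenarios $v$ such that

- $X$ is efficient;
- $v_{kj}\ge3\eta$ for all $j$;
- $v_{ij}=\eta$ for all $i\in A$ and $j\notin X_i$.

In these scenarios, $v_{ij}\ge v_{kj}\ge3\eta$ whenever $j\in X_i$. Call an item $j\in X_i$ with $i\in A$ *secure* if every efficient allocation gives it to $i$. Let $\mathcal C_{A,T}$ contain the scenarios in $\mathcal C_A$ whose set of secure items is $T$.

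We show that $h=0$ on $\mathcal C_{A,T}$ by downward induction on $|A|$ and, for fixed $A$, upward induction on $|T|$. The case $A=\emptyset$ proves the theorem. Let $v\in\mathcal C_{A,T}$.

*Step 1: $h_l(v)\le0$ for all $l\notin A$.* If $X_l=\emptyset$, then $l$ is inessential. Otherwise, set his values outside $X_l$ to $\eta$ and raise his values on $X_l$. Use a small increase in the additive case and a large one in the unit-demand case. The new scenario lies in $\mathcal C_{A\cup\{l\}}$, and all its efficient allocations give him $X_l$. By induction, this report obtains $X_l$ with certainty at the price $p_l(X_l)$. Hence $u_l(v)\ge v_l(X_l)-p_l(X_l)=u_l^{\mathrm v}(v)$.

*Step 2: $q_{lj}(v)=0$ for all $l\notin A$ and $j\in T$.* Raise $v_{lj}$ by the smallest $z>0$ at which an allocation giving $j$ to $l$ becomes efficient, and call the result $v'$. In the additive case the new value equals a rival's value, so it is below $\bar v$. The maximal welfare is unchanged, and all previously efficient allocations remain efficient. Thus $v'\in\mathcal C_A$ has fewer secure items, and $h(v')=0$ by induction. By (1) and Step 1,
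$$u_l(v)+z\,q_{lj}(v)\ \le\ u_l(v')=u_l^{\mathrm v}(v')=u_l^{\mathrm v}(v)\ \le\ u_l(v).$$

*Step 3: For $i\in A$ and $j\in T\cap X_i$,*
$$\eta\,(1-q_{ij}(v))\ \le\ \ell(v)\ \le\ \textstyle\sum_lh_l(v).\tag{5}$$
Indeed, suppose that $i$ does not receive $j$. By Step 2, the item is unsold or goes to another member of $A$, who values it at $\eta$. Hand it to $i$, and in the unit-demand case discard any item that he holds. This raises welfare by at least $3\eta-2\eta$, which proves the first inequality. The second is (2).

*Step 4: Conclusion.* Let $\Phi(s)$ be the supremum of $\sum_lh_l$ over the scenarios in $\mathcal C_{A,T}$ with $W\le s$, and set $\Phi(s)=0$ if there are none. Then $\Phi$ is non-decreasing and $0\le\Phi(s)\le Is$. Fix $i\in A$.

If $T\cap X_i=\emptyset$, then $i$ is inessential, and so $h_i(v)\le0$. In the additive case this holds because he is not the unique highest bidder for any item. In the unit-demand case, linear programming duality gives item prices at which every efficient matching assigns each bidder a most preferred option, where receiving nothing is an option (Shapley and Shubik 1971). Since $X_k=\emptyset$, all these prices are at least $3\eta$. So no efficient matching gives $i$ an item worth $\eta$. Some efficient matching denies him his item in $X$, and it must then give him nothing.

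If there is $j\in T\cap X_i$, lower $v_{ij}$ by $z\in[0,z^*]$, where $z^*>0$ is the first point at which $j$ ceases to be secure. Since $j$ could be moved to $k$, we have $v_{ij}-z^*\ge3\eta$. For $z<z^*$ the efficient allocations are unchanged, so the scenario stays in $\mathcal C_{A,T}$. At $z^*$ it lies in $\mathcal C_A$ and has fewer secure items, so $h=0$ there. Along this path, $W$ and $u_i^{\mathrm v}$ fall at unit rate, while $u_i$ falls at rate $q_{ij}$. By (5),
$$h_i(v)=\int_0^{z^*}(1-q_{ij})\,\mathrm dz\ \le\ \frac1\eta\int_0^{W(v)}\Phi(t)\,\mathrm dt.\tag{6}$$

Summing over all bidders gives $\Phi(s)\le(I/\eta)\int_0^s\Phi(t)\,\mathrm dt$. Gronwall's inequality implies $\Phi=0$. Then (6) and the earlier cases give $h_i(v)\le0$ for all $i$, and $h(v)=0$ follows from (2). $\square$

**Proof of Theorem 3.** The mechanism is safe, so Theorem 2 gives $R=R^{\mathrm v}=R^\circ$ wherever $\Delta=0$. Up to a null set, the remaining scenarios have a unique highest bidder for each item, and every bidder $i$ is highest on a nonempty set $S_i$.

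For $j\in S_i$, write $v_{ij}=s_j+\beta_i\gamma_j$, where $s_j$ is the second highest value for $j$, $\gamma_j>0$ and $\sum_{j\in S_i}\gamma_j=1$. Fix the sets $S_i$, all losing values and $\gamma$, and let $\beta$ range over $(0,\infty)^I$. By Fubini's theorem, it suffices to show that $R=R^\circ$ for a.e. $\beta$.

We have $u_i^{\mathrm v}=\beta_i$. By (1), $x_i=\sum_{j\in S_i}\gamma_jq_{ij}\in[0,1]$ is a subgradient of $u_i$ in $\beta_i$, and it is non-decreasing in $\beta_i$. Withholding $j\in S_i$ from $i$ costs at least $\beta_i\gamma_j$ in welfare, so $\ell\ge\sum_i\beta_i(1-x_i)$. Fix $\epsilon>0$, and for $\beta\in[\epsilon,\infty)^I$ define
$$r_i=\beta_ix_i-\int_\epsilon^{\beta_i}x_i(t,\beta_{-i})\,\mathrm dt\ \ge0.$$
Using $u_i(\epsilon,\beta_{-i})\ge0$ in the last step, we obtain
$$(I-1)\min_i\beta_i\ \le\ R-R^{\mathrm v}\ \le\ \sum_i(\beta_ix_i-u_i)\ \le\ \sum_ir_i.\tag{7}$$

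We now use the equal-revenue argument of Goldberg et al. (2006). Let the $\tilde\beta_i$ be independent with density $\epsilon/\beta_i^2$ on $[\epsilon,\infty)$. The function $r_i/\beta_i^2$ is a.e. the derivative of $\beta_i^{-1}\int_\epsilon^{\beta_i}x_i\in[0,1]$, so $\mathbb E[r_i]\le\epsilon$. On the other hand, $\mathbb E[(I-1)\min_i\tilde\beta_i]=I\epsilon$. Thus (7) holds with equality a.e. Let $\epsilon\downarrow0$. $\square$

**Proof of Theorem 4.** If $I\le J$, then $\Delta>0$ on a nonempty open set, which has positive probability under every $\mathbb P\in\mathcal P$. So (ii) follows from Proposition 1. We prove (i) in four steps.

Write a scenario as a matrix $(x,w)$ with first row $x\in[0,1]^J$ and remaining rows $w\in[0,1]^{(I-1)\times J}$. Let $p_j$ be the largest entry in column $j$ of $w$, and let $p=(p_1,\dots,p_J)$. Call a distribution of scenarios *exchangeable* if it is absolutely continuous and invariant under permutations within each column.

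*Step 1: A pointwise envelope formula.* Let $U(x,w)$ and $Q(x,w)$ be the averages of $u_i$ and $q_i$ when bidder $i$ reports $x$ and his rivals report $w$. The averages run over all $i$ and all permutations within the columns of $w$. Under an exchangeable distribution,
$$\mathbb E\Big[\sum_iu_i\Big]=I\,\mathbb E[U],\qquad \mathbb E\Big[\sum_i\tilde v_{ij}q_{ij}\Big]=I\,\mathbb E[\tilde x_jQ_j].$$
For $\mathbb P\in\mathcal P$, Knightian feasibility makes $x\mapsto\mathbb E_{\mathbb P}[U(x,\tilde w)]$ non-negative and convex, with subgradient $\mathbb E_{\mathbb P}[Q(x,\tilde w)]$. For fixed $x$ and $x'$, the bounded function
$$\phi(w)=U(x',w)-U(x,w)-\int_0^1(x'-x)\cdot Q(x+s(x'-x),w)\,\mathrm ds$$
therefore has mean zero under every $\mathbb P\in\mathcal P$.

We now use a completeness argument in the style of Halmos (1946). After normalization, a polynomial with positive coefficients is a positive non-decreasing density on $[0,1]$, and hence regular. So $\int\phi(w)\prod_{i,j}f_j(w_{ij})\,\mathrm dw=0$ for all such polynomials $f_1,\dots,f_J$. Since $\phi$ is symmetric within columns, polarization allows a different polynomial for each entry of $w$. These products span all polynomials in $w$. Thus $\phi=0$ a.e.

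Apply this to all rational $x,x'$. For a.e. $w$, the function $U(\cdot,w)-U(0,w)$ is non-decreasing and 1-Lipschitz in each coordinate on the rational points. Let $\bar U(\cdot,w)\ge0$ be its continuous extension, and set $\bar U=0$ for the exceptional $w$. Pairing any fixed $x$ with the rational points shows that $\bar U(x,w)=U(x,w)-U(0,w)$ for a.e. $w$. Applying $\phi=0$ along coordinate segments and using Fubini's theorem then gives $\partial_j\bar U=Q_j$ a.e.

Define
$$g(x,w)=\sum_j(x_j-p_j)^+-\bar U(x,w),\qquad e(w)=\bar U(p,w).$$
Then $g$ is 1-Lipschitz in each $x_j$, $|g|\le J$, $g(p,w)=-e(w)$, and
$$-e(w)\ \le\ g(x,w)\ \le\ \sum_j(x_j-p_j)^+.\tag{8}$$
For an exchangeable $\mathbb Q$, set
$$L_j(\mathbb Q)=\mathbb E_{\mathbb Q}[\tilde x_j\partial_jg],\qquad D(\mathbb Q)=\mathbb E_{\mathbb Q}[g]-\sum_jL_j(\mathbb Q).$$
The number $IL_j(\mathbb Q)$ is the expected welfare loss on item $j$, so $L_j\ge0$. The functional $D$ is linear and Lipschitz in total variation. For $\mathbb P\in\mathcal P$,
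$$\mathbb E_{\mathbb P}[R-R^{\mathrm v}]/I=D(\mathbb P)-\mathbb E_{\mathbb P}[U(0,\tilde w)]\ \le\ D(\mathbb P).\tag{9}$$
Hence $D\ge0$ on $\mathcal P$. It suffices to prove that $g=0$ a.e., because then all $L_j$ and $D$ vanish, and (9) gives the claim.

*Step 2: Test distributions.* The inequality $D\ge0$ extends to independent values whose common density $f_j$ in column $j$ is bounded and non-decreasing on an interval $[0,b_j]$ and zero afterwards. To see this, approximate $f_j$ in $L^1$, as $\eta\downarrow0$, by the density proportional to $f_j+\eta$ on $[0,b_j]$ and to $(f_j(b_j)+\eta)\exp(-(t-b_j)/\eta)$ on $(b_j,1]$. This density is positive and has a non-decreasing hazard rate, so it is regular.

For $0\le c\le n$ and $\epsilon\in(0,1)$, define a distribution $\lambda(n,c,\epsilon)$ on $[0,1]^n$ as follows. Draw $b$ uniformly from $(0,1)$, and declare $c$ uniformly chosen coordinates *low* and the others *high*. Given these choices, draw the coordinates independently. Low ones have distribution function $(t/b)^3$ on $[0,b]$, and high ones are uniform on $[(1-\epsilon)b,b]$.

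Let $\lambda_n^*$ be the distribution on $[0,1]^n$ with density proportional to
$$\Big(\prod_it_i^2\Big)\big(\max_it_i\big)^{1-3n}.$$
It corresponds to $c=n-1$ with the high coordinate equal to $b$. Dilations are continuous in $L^1$, so $\lambda(n,n-1,\epsilon)\to\lambda_n^*$ in total variation as $\epsilon\downarrow0$.

The distribution $\lambda(n,n,\epsilon)$ does not depend on $\epsilon$. Its density is proportional to $(\prod_it_i^2)((\max_it_i)^{1-3n}-1)$, which is positive on $(0,1)^n$ and at most a constant times that of $\lambda_n^*$. These two facts imply:

> (∗) If the mean of a bounded non-negative function under a product of distributions $\lambda(\cdot,\cdot,\epsilon)$ tends to zero as $\epsilon\downarrow0$, it still does so after a factor $\lambda(n,n-1,\epsilon)$ is replaced by $\lambda(n,n,\epsilon)$.

For $k\in\{0,\dots,I\}^J$, let $|k|=\sum_jk_j$, and let $\mathbb Q_k^\epsilon$ have independent columns with distributions $\lambda(I,k_j,\epsilon)$. For fixed $b$ and $\tau\in(0,1)$, mixing the low and high densities with weights $\tau$ and $1-\tau$ gives a bounded density that is non-decreasing on $[0,b]$. Apply $D\ge0$ to such marginals and average over independent uniform $b_1,\dots,b_J$. With $C_k=\prod_j\binom I{k_j}$, we obtain
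$$\sum_kC_k\,\tau^{|k|}(1-\tau)^{IJ-|k|}\,D(\mathbb Q_k^\epsilon)\ \ge\ 0.\tag{10}$$

*Step 3: The main estimate.* Let $G_k(\epsilon)=\mathbb E_{\mathbb Q_k^\epsilon}|g|$. Fix $k$, and assume that $G_l(\epsilon)\to0$ for all $l$ with $|l|<|k|$. We show that
$$D(\mathbb Q_k^\epsilon)\ \le\ -G_k(\epsilon)+o(1)\qquad\text{as }\epsilon\downarrow0.\tag{11}$$

*Case 1 (some $k_j=I$).* By (∗), $G_k(\epsilon)\to0$. Since $D(\mathbb Q_k^\epsilon)\le G_k(\epsilon)$, (11) follows.

*Case 2 (all $k_j\le I-2$).* Every column has two high entries, so $g\le J\epsilon$ almost surely by (8). Therefore $D(\mathbb Q_k^\epsilon)\le\mathbb E[g]\le2J\epsilon-G_k(\epsilon)$.

*Case 3 (all $k_j\le I-1$, and $T=\{j:k_j=I-1\}\ne\emptyset$).* We first show that $\mathbb E_{\mathbb Q_k^\epsilon}[e]\to0$. Under $\mathbb Q_k^\epsilon$, the distribution of $\tilde w$ is a mixture of the products $\mathbb W_l^\epsilon=\bigotimes_j\lambda(I-1,l_j,\epsilon)$ with $l\le k$. By (∗), it suffices to treat those $l$ with all $l_j\le I-2$. They satisfy $|l|<|k|$, since $T\neq\emptyset$.

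Under $\mathbb Q_l^\epsilon$, the first row is entirely high with probability at least $I^{-J}$. Given this event, $\tilde w$ has distribution $\mathbb W_l^\epsilon$ and a high entry in every column. Thus $|x_j-p_j|\le\epsilon$ for all $j$, and $|g+e|\le J\epsilon$. It follows that
$$\mathbb E_{\mathbb W_l^\epsilon}[e]\ \le\ I^JG_l(\epsilon)+J\epsilon\ \to\ 0.$$

Next, let $\hat{\mathbb Q}$ be obtained from $\mathbb Q_k^\epsilon$ by giving the columns in $T$ the distribution $\lambda_I^*$. This changes $D$, $\mathbb E|g|$ and $\mathbb E[e]$ by $o(1)$. The remaining expectations in this step are under $\hat{\mathbb Q}$.

Put $\hat g=g+e$. By (8), $\hat g\ge0$, and $\hat g$ has the same derivatives in $x$ as $g$. For $j\in T$, the conditional density of $\tilde x_j$ given all other values is proportional to $x_j^2\max\{x_j,p_j\}^{1-3I}$. Integrate by parts. The boundary term at 0 vanishes and the one at 1 is non-negative, so
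$$L_j(\hat{\mathbb Q})\ \ge\ \mathbb E\big[\hat g\,\big((3I-1)\mathbb 1\{\tilde x_j>\tilde p_j\}-3\big)\big].$$
Let $\sigma$ be the number of $j\in T$ with $x_j>p_j$. Since $g\le\hat g$ and $L_j\ge0$ for $j\notin T$,
$$D(\hat{\mathbb Q})\ \le\ \mathbb E\big[\hat g\,\big(1+3J-(3I-1)\tilde\sigma\big)\big].$$
If $\sigma\ge1$, the last factor is at most $2-3(I-J)\le-1$. This is where $I>J$ is used. If $\sigma=0$, then $\hat g\le e+J\epsilon$ by (8), because each column outside $T$ has two high entries. Hence
$$D(\hat{\mathbb Q})\ \le\ -\mathbb E[\hat g]+(2+3J)\big(\mathbb E[e]+J\epsilon\big).$$
As $|g|\le\hat g+e$ and $\mathbb E[e]\to0$, this proves (11).

*Step 4: Induction.* We show that $G_k(\epsilon)\to0$ for all $k$, by induction on $s=|k|$. Assume this for all levels below $s$, which is no assumption if $s=0$. Take $\tau\le1/2$ and divide (10) by $\tau^s(1-\tau)^{IJ-s}$.

Recall that $D(\mathbb Q_k^\epsilon)\le G_k(\epsilon)\le J$. The terms with $|k|<s$ therefore have non-positive upper limits as $\epsilon\downarrow0$. The terms with $|k|>s$ total at most $C\tau$, where $C$ depends only on $I$ and $J$. Applying (11) to the terms with $|k|=s$ gives
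$$\limsup_{\epsilon\downarrow0}\ \sum_{|k|=s}C_k\,G_k(\epsilon)\ \le\ C\tau.$$
Letting $\tau\downarrow0$ completes the induction.

For $k=(I,\dots,I)$, the distribution $\mathbb Q_k^\epsilon$ does not depend on $\epsilon$ and has a positive density on $(0,1)^{I\times J}$. Hence $g=0$ a.e., and Step 1 yields the claim. $\square$
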